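\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{Constant-Factor Bounds on the Growth Rate\\ in Stochastic Max-Plus Systems\\ with Independent Nonnegative Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\begin{abstract}
We study a max-plus linear system with independent and identically distributed transition matrices. The entries of a matrix are independent, and each is either identically $-\infty$ or nonnegative with a finite mean. We construct lower and upper bounds on the mean growth rate whose ratio is at most an absolute constant, whatever the order of the matrix, the positions of its finite entries, and their distributions. The bounds are computed deterministically in a polynomial number of operations. The same result holds for the expected longest path in an acyclic network with independent nonnegative weights. The general constant is very large. For exponential entries with arbitrary means, a simpler formula gives the ratio $3.2$.
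\end{abstract}

\section{Introduction}

Production lines, queueing networks, and other systems in which tasks wait for one another are modelled by linear equations with random coefficients in max-plus algebra \cite{BCOQ}. Their long-run performance is measured by the growth rate of the state vector, or Lyapunov exponent. Exact values are available only in special cases, so one needs computable bounds with a guaranteed error.

Krivulin \cite{Krivulin} bounds the rate through expectations related to a product of $m$ matrices, and proves an absolute error of order $1/m$ for matrices with finite entries. As he observes, these expectations quickly become hard to evaluate. Other upper bounds come from branching processes \cite{BK}. For large matrices with identically distributed entries, asymptotic formulas are known for some classes of distributions \cite{CQR,CC}. If the entries may be dependent, approximation of the rate is NP-hard \cite{BGT}.

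Over a finite horizon, the question becomes the classical problem of the expected duration of a project network. Exact evaluation is \#P-hard \cite{Hagstrom}, simulation gives estimates that hold with high probability, and there are many deterministic bounds (see, e.g., \cite{Fulkerson,Dodin}). However, we know of no deterministic polynomial-time bounds whose ratio stays bounded over all networks and distributions.

The general theory of suprema does not supply such bounds directly. Talagrand \cite{Talagrand} determines the expected supremum for exponential weights up to a constant. Park and Pham \cite{PP} show that large values of a positive selector process are explained by a first moment bound over a suitable family of sets. Neither result computes the corresponding quantity. The deterministic algorithm for Gaussian suprema in \cite{DLP} is polynomial in the size of the index set, which here is the number of paths.

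In this paper, we obtain deterministic bounds within an absolute constant factor for all systems whose finite entries are independent, nonnegative, and integrable (Theorem~\ref{T-main}). After reducing the problem to acyclic networks, we describe a recursion based on a greedy test. A success of the test gives a spread measure on parts of paths, and hence a lower bound. A failure gives a short description of parts of the longest path, and hence an upper bound. Spread measures are taken from \cite{FKNP}, and the lower bound adapts the planting argument of \cite{MNSZ}. Since the general constant is too large for practical use, we also give a separate formula with a small constant for exponential entries. We finish with an error analysis and examples.

\section{Idempotent Algebra and Related Results}

Put $\varepsilon=-\infty$, $x\oplus y=\max(x,y)$, and $x\otimes y=x+y$, and extend these operations to matrices. The largest entry of a matrix $A$ is denoted by $\|A\|$, and its spectral radius (the maximum cycle mean) by $\rho(A)$. All other operations, including powers, have their conventional meaning.

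A \emph{network} is a finite acyclic directed graph with $N\geq1$ arcs, in which every vertex lies on a path from a source $s$ to a sink $t$. An arc $e$ leads from $e^-$ to $e^+$. We write $u\preceq v$ if there is a path from $u$ to $v$, and $u\prec v$ if also $u\neq v$.

A \emph{chain} from $u$ to $v$ is a subset $S=\{e_1,\ldots,e_k\}$ of the arcs of such a path, listed in their order. Its \emph{gaps} are the pairs
$$
(u,e_1^-),\quad(e_1^+,e_2^-),\quad\ldots,\quad(e_k^+,v).
$$
The empty chain has the single gap $(u,v)$. For a matrix $D$ indexed by vertices, $D\langle u,S,v\rangle$ denotes the sum of its entries over these gaps.

We call $D$ \emph{closed} if $D\otimes D=D$, the diagonal is zero, $D(u,v)\geq0$ for $u\preceq v$, and $D(u,v)=\varepsilon$ otherwise. For a closed matrix,
\begin{equation}\label{I-gaps}
D\langle u,S',v\rangle\geq D\langle u,S,v\rangle
\qquad\text{if } S'\subset S.
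\end{equation}

Let the arcs have independent nonnegative weights $a_e$ with finite means, not all zero. We write $a(S)=\sum_{e\in S}a_e$, and denote by $X$ the largest weight of a path from $s$ to $t$.

As a function of one weight $a_e\geq0$, the value $X$ has the form $c+(a_e-x)_+$ with $x\geq0$. Therefore, if $\tilde X$ corresponds to other independent nonnegative weights $\tilde a_e$, replacement of one weight at a time shows that
\begin{equation}\label{I-compare}
\E\tilde X\leq\E X
\quad\text{if}\quad
\E(\tilde a_e-x)_+\leq\E(a_e-x)_+\ \text{for all $e$ and $x\geq0$}.
\end{equation}

Let $\tau_0$ be the least number of the form $2^k\max_e\E a_e$, $k=0,1,\ldots$, such that
\begin{equation}\label{I-tail}
\sum_e\E(a_e-\tau_0)_+\leq\tau_0.
\end{equation}
Clearly, $k\leq\lceil\log_2N\rceil$. We also have
\begin{equation}\label{I-tau}
\tau_0\leq2\E X.
\end{equation}
This is obvious if $k=0$. Otherwise, put $x=\tau_0/2$ and $p=\Prob(\max_ea_e\leq x)$. Taking the first weight that exceeds $x$, as in \cite{SamuelCahn}, gives
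$$
\E\max_ea_e\geq(1-p)x+p\sum_e\E(a_e-x)_+\geq x.
$$

\section{Stochastic Dynamical Systems}

Consider the system
$$
\bm{x}(k)=A^T(k)\otimes\bm{x}(k-1)
$$
with a finite initial vector and independent, identically distributed matrices $A(k)$ of order $n$. We assume the following.
\begin{quote}
(A) The entries of $A(1)$ are independent. Each is either identically $\varepsilon$ or nonnegative with a finite mean. The graph of the finite entries has a cycle.
\end{quote}
Put $A_k=A(1)\otimes\cdots\otimes A(k)$. By the subadditive ergodic theorem \cite{Kingman}, the growth rate exists w.p.~1 and satisfies
$$
\lambda=\lim_{k\to\infty}\frac{\|\bm{x}(k)\|}{k}
=\lim_{k\to\infty}\frac{\|A_k\|}{k}
=\lim_{k\to\infty}\frac{\E\|A_k\|}{k}.
$$

By an \emph{operation} we mean an arithmetic operation, a comparison, or an evaluation of $\Prob(a\geq x)$ or $\E(a-x)_+$ for a single entry $a$.

\begin{theorem}\label{T-main}
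There are an absolute constant $C$ and a deterministic algorithm which, for every system satisfying {\rm(A)}, computes in $n^{O(1)}$ operations a number $\Lambda$ such that
$$
\Lambda\leq\lambda\leq C\Lambda.
$$
If the finite entries are exponential with arbitrary means, and $\exp$ and $\ln$ count as operations, one can take $C=3.2$.
\end{theorem}

We first reduce the problem to networks. Note that a finite entry of $A_l$ is the longest path weight in a network with at most $ln^2$ arcs.

\begin{lemma}\label{L-reduce}
For each vertex $i$ on a cycle, let $d_i$ be the period of its strongly connected component. Given an integer $k\geq1$, put $l_i=(k+2)d_in^2$ and $\lambda_k=\max_i\E(A_{l_i})_{ii}/l_i$. Then
$$
\lambda_k\leq\lambda\leq(1+2/k)\lambda_k.
$$
\end{lemma}

\begin{proof}
The left inequality follows by concatenating closed paths at $i$, as in the lower bound of \cite[Lemma~1]{Krivulin}.

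Choose a vertex $i$ in each component that has a cycle, and put $m_i=kd_in^2$. Let $Y_i$ be the largest entry of $A_{m_i}$ with both indices in the cyclic class of $i$.

A path of length $L$ visits at most $n$ components. Apart from a bounded number of arcs, its weight in the component of $i$ is at most a sum of consecutive terms from one of $m_i$ sequences of independent copies of $Y_i$, one sequence for each starting time modulo $m_i$. By the strong law of large numbers, all such sums up to time $L$ differ from their means by $o(L)$, uniformly, and all single weights are $o(L)$. Hence $\lambda\leq\max_i\E Y_i/m_i$.

By Wielandt's bound, any two vertices of the cyclic class are joined by a path of length exactly $d_in^2$. Since the weights are nonnegative, $\E Y_i\leq\E(A_{l_i})_{ii}$.
\end{proof}

\section{A Recursion for Deterministic Matrices}

Fix a network, and put
$$
K=2^{1024},\qquad R=\lceil2\log_2N\rceil+1,\qquad\tau_r=2^{-r}\tau_0.
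$$
We construct closed matrices $D_{R+1}\leq D_R\leq\cdots\leq D_1$ whose finite entries are multiples of $\tau_R$. All finite entries of $D_{R+1}$ are zero.

Fix a level $r\leq R$, and write $\tau=\tau_r$, $D=D_r$, and $D'=D_{r+1}$. An \emph{item} of this level is a pair $y=(e,j)$ of an arc and an integer label $j\geq1$, such that $j\tau\leq\tau_0$ and the \emph{capacity}
$$
\mu(y)=K\,\Prob(a_e\geq j\tau)
$$
is positive. A \emph{labelled chain} $S$ is a chain with one item chosen on each arc. The sum of its labels is denoted by $\ell(S)$.

We define $D(u,v)$ for $u\prec v$ by induction on the number of vertices between $u$ and $v$. Let $h\in\{1,2,4,\ldots\}$, and let $x\geq0$ be a multiple of $\tau_R$. A \emph{prefix} is a nonempty labelled chain $\beta$ from $u$ to $v$ with $\ell(\beta)\leq h$. If $\ell(\beta)=h$, it is called a \emph{block}. The \emph{value} of a block on arcs $e_1,\ldots,e_k$ is
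\begin{equation}\label{E-value}
h\tau+D'(u,e_1^-)+\sum_{i=1}^{k-1}D'(e_i^+,e_{i+1}^-)+D(e_k^+,v).
\end{equation}
A block is \emph{admissible} if its value is at least $x$.

The \emph{test} $(u,v,h,x)$ builds a nonnegative measure on prefixes. The \emph{load} of an item is the mass of the prefixes that contain it. An item is \emph{saturated} if its load equals its capacity. Starting from the zero measure, repeat the following steps.
\begin{enumerate}
\item Put $g(\beta)=1$ for admissible blocks and $g(\beta)=0$ for other blocks. For shorter prefixes, put
\begin{equation}\label{E-g}
g(\beta)=\max\Bigl\{\sum_y\kappa(y)g(\beta y):\ 0\leq\kappa\leq\mu,\ \sum_y\kappa(y)\leq1\Bigr\},
\end{equation}
where $y$ runs over the unsaturated items that can be appended to $\beta$ to form a prefix.
\item If there is no unsaturated one-item prefix $y$ with $g(y)\geq2^{-7h}$, stop. Otherwise, start from such a $y$ and append random items with the maximizing probabilities $\kappa$. This process ends with the remaining probability at each step, or when a block is formed. Add to the measure the largest multiple of the law of the final prefix that keeps all loads within the capacities.
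\end{enumerate}
Each repetition saturates a new item, so the test stops. It \emph{succeeds} if the admissible blocks then have total mass at least $2^{7h}$.

We define $D(u,v)$ as the largest of the numbers
\begin{equation}\label{E-D}
\begin{gathered}
D'(u,v),\qquad D(u,z)+D(z,v)\quad(u\prec z\prec v),\\
x\quad\text{such that a test $(u,v,h,x)$ succeeds}.
\end{gathered}
\end{equation}

\begin{lemma}\label{L-time}
The matrices $D_r$ can be computed in $N^{O(1)}$ operations.
\end{lemma}

\begin{proof}
By induction, $D_r(u,v)$ is at most $\tau_0$ times the largest number of arcs on a path from $u$ to $v$. Thus only tests with $h\leq N2^R$ and $x\leq N\tau_0$ can succeed. There are polynomially many of these, and each level has at most $N2^R$ items.

The number $g(\beta)$ depends only on the last arc of $\beta$, on $\ell(\beta)$, and on the partial sum of the terms $D'$ in (\ref{E-value}). There are polynomially many such states. The maximum in (\ref{E-g}) is found by sorting, and the maximizer can be chosen to depend only on the state. The loads are then obtained by a forward recursion over the states.
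\end{proof}

The next two lemmas describe what a test provides in each of its outcomes. For a set $U$ of items, put $\mu^U=\prod_{y\in U}\mu(y)$.

\begin{lemma}\label{L-success}
If a test $(u,v,h,x)$ succeeds, there is a random admissible block $B$ such that
$$
\Prob(U\subset B)\leq2^{-6h}\mu^U
\qquad\text{for every nonempty }U.
$$
\end{lemma}

\begin{proof}
We may assume that $U$ is a labelled chain $y_1,\ldots,y_k$. The prefixes that contain $y_1$ have mass at most $\mu(y_1)$. There are at most $2^h$ choices for the positions of $y_2,\ldots,y_k$ relative to $y_1$. For each choice, the conditional probability of appending these items at these positions is at most $\mu(y_2)\cdots\mu(y_k)$. Hence the prefixes that contain $U$ have mass at most $2^h\mu^U$. Now restrict the measure to admissible blocks and normalize it.
\end{proof}

\begin{lemma}\label{L-failure}
For all $r$, $u\prec v$, and $h$, there are a set of items $Z=Z_r(u,v,h)$ and numbers $\gamma(\beta,y)\in\{0\}\cup(1,\infty)$ with the following properties.
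\begin{enumerate}
\item[\rm(i)] $\sum_{y\in Z}\mu(y)\leq2^{21h}$. If $2^{14h}\geq KN$, then $Z$ contains all items with label $1$.
\item[\rm(ii)] $\sum_y\mu(y)\gamma(\beta,y)\leq1$ for every prefix $\beta$.
\item[\rm(iii)] If a block $y_1\ldots y_k$ avoids $Z$ and has value greater than $D_r(u,v)$, then $k\geq2$, and the product of the nonzero numbers among $\gamma(y_1\ldots y_{i-1},y_i)$, $2\leq i\leq k$, exceeds $2^{7h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The test with $x=D_r(u,v)+\tau_R$ fails. Consider its final state. At least a fraction $2^{-7h}$ of the total mass lies on admissible blocks, so the total mass is below $2^{14h}$. A prefix has at most $h$ items. Therefore the saturated items have total capacity at most $h2^{14h}$.

Let $Z$ consist of the saturated items and, if $2^{14h}\geq KN$, of all items with label $1$. Since $(h+1)2^{14h}\leq2^{21h}$, we obtain (i).

Let $I$ be the set of items $y$ in (\ref{E-g}) with $g(\beta y)>g(\beta)$. Their total capacity is less than $1$, since otherwise normalizing $\mu$ on $I$ would improve the maximum. Thus $\kappa=\mu\bm1_I$ is feasible, and
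$$
\sum_{y\in I}\mu(y)g(\beta y)\leq g(\beta).
$$
Put $\gamma(\beta,y)=g(\beta y)/g(\beta)$ on $I$, and $\gamma=0$ elsewhere. This gives (ii).

Finally, along a block as in (iii), the function $g$ is positive, starts below $2^{-7h}$, and ends at $1$. The product of its increasing ratios therefore exceeds $2^{7h}$.
\end{proof}

\section{Lower Bounds}

Declare each item $y=(e,j)$ of each level \emph{open} with probability
$$
q(y)=\min(1,2^{-j}\mu(y)),
$$
independently. We first treat one level.

\begin{lemma}\label{L-level}
For $u\preceq v$, it holds that
$$
D_r(u,v)\leq\E\max_S\bigl(2\tau_r\ell(S)+D_{r+1}\langle u,S,v\rangle\bigr),
$$
where $S$ runs over the labelled chains from $u$ to $v$ that consist of open items of level $r$.
\end{lemma}

\begin{proof}
Generate a random labelled chain $S$ by following the maximum in (\ref{E-D}). In the first case, or if $u=v$, produce nothing. In the second case, treat $(u,z)$ and then $(z,v)$. In the third case, draw a block from Lemma~\ref{L-success} and then treat its last gap. By induction,
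\begin{equation}\label{I-nominal}
\tau_r\ell(S)+D_{r+1}\langle u,S,v\rangle\geq D_r(u,v).
\end{equation}
Denote the law of $S$ by $P$, and put $q^U=\prod_{y\in U}q(y)$.

We claim that, if $q(y)<1$ for all $y\in U$, then
\begin{equation}\label{I-spread}
\E\bigl[2^{-\ell(S)}\bm1_{\{U\subset S\}}\bigr]\leq16^{-\ell(U)}q^U.
\end{equation}
This is clear for empty $U$. Otherwise, the blocks of $S$ divide $U$ into consecutive groups $U_1,\ldots,U_k$, which lie in blocks with numbers $i_1<\cdots<i_k$. There are at most $2^{\ell(U)}$ divisions.

A block that contains $U_j$ has $h\geq\ell(U_j)$. Given the previous blocks, the probability that block $i_j$ exists and contains $U_j$ is therefore at most
$$
2^{-6\ell(U_j)}\mu^{U_j}=2^{-5\ell(U_j)}q^{U_j}.
$$
Since $\ell(S)\geq i_k$ and $\sum_{1\leq i_1<\cdots<i_k}2^{-i_k}=1$, we obtain (\ref{I-spread}).

Let $O$ be the set of open items, independent of $S$, and put $Y=O\cup S$. The density of $Y$ with respect to the law of $O$ is
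$$
F(Y)=\sum_{S'\subset Y}P(S')/q^{S'}.
$$
Draw $S'$ from the conditional law of $S$ given $Y$, using fresh randomness. Then $S'$ has law $P$. Let $U$ consist of the items $y\in S\cap S'$ with $q(y)<1$. Averaging over $O$ gives
$$
\E\bigl[F(Y)2^{4\ell(U)-\ell(S)-\ell(S')}\bigr]
=\sum_{S,S'}P(S)P(S')\frac{2^{4\ell(U)-\ell(S)-\ell(S')}}{q^U}\leq1.
$$
For the inequality, fix $S$ and apply (\ref{I-spread}) to $S'$ for each of the at most $2^{\ell(S)}$ possible sets $U$.

The relative entropy $\E\log_2F(Y)$ is nonnegative. Hence Jensen's inequality yields $\E\ell(U)\leq\E\ell(S')/2$. As $S'\setminus O\subset U$, we have $2\E\ell(S'\cap O)\geq\E\ell(S')$. By (\ref{I-gaps}) and (\ref{I-nominal}), the open chain $S'\cap O$ gives the required expectation.
\end{proof}

\begin{lemma}\label{L-lower}
It holds that $D_1(s,t)\leq4K\,\E X$.
\end{lemma}

\begin{proof}
Give each arc $e$ the weight equal to the largest $j\tau_{r'}$ for which $(e,j)$ is open at a level $r'\geq r$, or zero if there is none. Let $\tilde X_r(u,v)$ be the corresponding longest path weights.

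A maximizing chain in Lemma~\ref{L-level} can be chosen to depend only on level $r$. Fill its gaps with paths that are longest for the later levels. Backward induction on $r$ then gives $D_r\leq2\E\tilde X_r$.

The weights $\tilde a_e$ for $r=1$ satisfy, for $x\geq0$,
\begin{align*}
\E(\tilde a_e-x)_+
&\leq K\sum_{j\geq1}2^{-j}\,\E\sum_{r:\,j\tau_r\leq a_e}(j\tau_r-x)_+\\
&\leq2K\,\E(a_e-x)_+\leq\E(2Ka_e-x)_+,
\end{align*}
because each term of the inner sum is at most half of the previous one. By (\ref{I-compare}), $\E\tilde X_1(s,t)\leq2K\,\E X$.
\end{proof}

\section{Upper Bounds}

In this section, we replace $a_e$ by $\min(a_e,\tau_0)$, keeping $\tau_0$ fixed. The matrices $D_r$ do not change, and by (\ref{I-tail}), $\E X$ decreases by at most $\tau_0$.

An item $(e,j)$ of level $r$ \emph{holds} if $a_e\geq j\tau_r$. With probability $1$, every pair $(e,j)$ that satisfies this inequality is an item.

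Let $\pi$ be a longest path. Here and below, ties are resolved by a fixed rule. An arc of $\pi$ is \emph{$r$-large} if $a_e\geq512\tau_r$. The numbers $n_r$ of these arcs satisfy
\begin{equation}\label{I-large}
\sum_{r=1}^R\tau_rn_r\leq X/256.
\end{equation}

We choose disjoint sets $S_1,\ldots,S_R\subset\pi$ in turn, and write $S_{<r}$ for the union of those before $S_r$. An \emph{$r$-selection} is a set $S$ of $r$-large arcs outside $S_{<r}$, together with the following data for each $e\in S$. If $e$ lies in the gap $(u,v)$ of $S_{<r}$, the data are
\begin{itemize}
\item an \emph{anchor} $z$, which is either $u$ or the head of an earlier arc of $S$ in this gap;
\item a power of two $h$ and an item $(e,j)\in Z_r(z,v,h)$ that holds.
\end{itemize}
The \emph{price} of $e$ is $h+\log_2d$, where $d$ is the number of $r$-large arcs of $\pi$ between $z$ and $e^+$. Adding other arcs to a selection does not change this price.

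Let $S_r$ be a selection that maximizes $a(S)$ minus $64\tau_r$ times its total price. Denote its total price by $P_r$. Comparison with the empty selection gives
\begin{equation}\label{I-price}
\sum_{r=1}^R\tau_rP_r\leq X/64.
\end{equation}

For $r\geq2$, we now scan $S_r$ using the previous level. Let $G_r$ consist of the $(r-1)$-large arcs of $S_r$, and put $\tau=\tau_{r-1}$. Consider a gap $(u,v)$ of $S_{<r-1}$, and let $e_1,\ldots,e_k$ be the arcs of $G_r$ in it. Put $z_0=u$, $z_l=e_l^+$, and $w_l=\lfloor a_{e_l}/\tau\rfloor$. Define the \emph{defects}
$$
\delta_l=D_{r-1}(z_{l-1},v)-D_r(z_{l-1},e_l^-)-D_{r-1}(z_l,v).
$$
They are nonnegative, since $D_{r-1}$ is closed and $D_r\leq D_{r-1}$.

The scan starts at $z_0$. When it starts at $z_i$, let $h_l$, for $l>i$, be the least number in $\{1,2,4,\ldots\}$ such that
$$
h_l\tau>\delta_{i+1}+\cdots+\delta_l.
$$
The first arc $e_l$ for which $(e_l,j)\in Z_{r-1}(z_i,v,h_l)$ with some $j\leq w_l$ is a \emph{hit}. The arcs passed before it are \emph{skipped}, and the scan starts again at $z_l$. If there is no hit, all remaining arcs are skipped. The arcs examined from one starting point form a \emph{segment}.

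By (\ref{E-value}), a block from $z_i$ to $v$ of level $r-1$, on consecutive arcs $e_{l'},\ldots,e_l$ and with label sum $h_l$, has value at least
\begin{equation}\label{I-admissible}
h_l\tau+D_{r-1}(z_i,v)-(\delta_{i+1}+\cdots+\delta_l)>D_{r-1}(z_i,v).
\end{equation}
In particular, a skipped arc has $w_l<h_l$. Otherwise, the one-item block $(e_l,h_l)$ would contradict Lemma~\ref{L-failure}(iii).

Divide the skipped arcs of a segment into stretches with the same value $h_l=h$. In each stretch, repeatedly take consecutive arcs until their numbers $w_l$ add up to at least $h$. Use these numbers as labels, and reduce the last label to make the sum equal to $h$. We call the resulting blocks \emph{marked}.

All items of a marked block hold and lie outside $Z_{r-1}(z_i,v,h)$. By (\ref{I-admissible}), Lemma~\ref{L-failure}(iii) applies to it. Let $H_r$ be the total label sum of the marked blocks in $S_r$, and put $H_1=0$. Define
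$$
Q=\sum_{r=1}^R\tau_r\bigl(1024|S_r|+6H_r\bigr).
$$

\begin{lemma}\label{L-path}
With an absolute constant $C_1$, it holds w.p.~1 that
$$
X\leq Q+268D_1(s,t)+X/4+C_1\tau_0.
$$
\end{lemma}

\begin{proof}
Fix $r\geq2$, put $\tau=\tau_{r-1}$, and let $\Delta_r$ be the sum of all defects in the scan of $S_r$.

The hits can be added to the selection $S_{r-1}$, each anchored at the starting point of its segment. If that segment has total defect $\delta$, the hit has price at most
$$
2\delta/\tau+1+\log_2d\leq2\delta/\tau+d.
$$
The numbers $d$ add up to at most $n_{r-1}$. By the maximality of $S_{r-1}$, the total weight of the hits is at most $128\Delta_r+64\tau n_{r-1}$.

In a stretch with value $h$, the numbers $w_l$ add up to less than $2h$ on each marked block, and to less than $h$ on the remainder. Since $h\geq2$ for skipped arcs, we have $h\leq2\delta/\tau$. The distinct values of $h$ in a segment thus add up to at most $4\delta/\tau$. Also $a_{e_l}\leq3\tau w_l/2$. The total weight of the skipped arcs is therefore at most
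$$
\frac{3\tau}{2}\Bigl(2H_r+\frac{4\Delta_r}{\tau}\Bigr)=6\tau_rH_r+6\Delta_r.
$$

An arc of $S_r\setminus G_r$ has weight below $1024\tau_r$. Hence
\begin{equation}\label{I-Sr}
a(S_r)\leq\tau_r(1024|S_r|+6H_r)+134\Delta_r+64\tau_{r-1}n_{r-1}.
\end{equation}
The set $S_1$ is empty, because all weights are at most $\tau_0$.

Put $\Sigma_r=D_r\langle s,S_{<r},t\rangle$ for $1\leq r\leq R+1$. By (\ref{I-gaps}), this is a nonincreasing sequence of nonnegative numbers. Telescoping the defects in each gap gives
$$
\Delta_r\leq\Sigma_{r-1}-D_r\langle s,S_{<r-1}\cup G_r,t\rangle\leq\Sigma_{r-1}-\Sigma_{r+1}.
$$
Consequently, $\sum_r\Delta_r\leq2D_1(s,t)$.

It remains to consider the arcs of $\pi$ that are never selected. By Lemma~\ref{L-failure}(i), any such $R$-large arc could be added to $S_R$ with label $1$ at a price of at most $\log_2(KN)+\log_2N$. By maximality, every unselected arc has weight at most $C_1N\tau_R$. Their total weight is at most $C_1N^2\tau_R\leq C_1\tau_0$.

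Now sum (\ref{I-Sr}) and apply (\ref{I-large}).
\end{proof}

The next lemma uses the independence of the weights. Its proof rests on the fact that an improbable event chosen after seeing the weights cannot, on average, have a short description.

\begin{lemma}\label{L-code}
It holds that $\E Q\leq\frac38\E X+\tau_0$.
\end{lemma}

\begin{proof}
We describe $S_1,S_2,\ldots$ in turn. Call an arc of a marked block \emph{rising} if it has a nonzero factor $\gamma$ in Lemma~\ref{L-failure}(iii). Given the previous sets, the description of $S_r$ starts with the following prefix-free header.
\begin{enumerate}
\item The number of its arcs in each gap of $S_{<r}$, in unary. This takes $|S_{<r}|+|S_r|+1\leq n_r+1$ bits.
\item For each arc, its anchor and its number $h$ in the selection. The anchor is specified by counting back at most $d$ places in $S_r$, which takes at most $2\log_2d+1$ bits. Writing $h$ in unary takes $h$ bits. The total is at most $2P_r$.
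\item For each arc, three bits to say whether it is a hit, the first arc of a marked block, a rising arc, another arc of a marked block, or none of these.
\item The labels in the marked blocks, in unary. This takes $H_r$ bits.
\end{enumerate}
The header has length at most $4n_r+2P_r+H_r+1$.

After the header, we name one item on each arc of $S_r$, from left to right, and assign it a factor. For an arc that is not rising, we name its item $y\in Z_r(z,v,h)$ from the selection, with the factor $2^{-21h}\mu(y)$. For a rising arc, we name its item $y$ of level $r-1$ from the marked block, with the factor $\mu(y)\gamma(\beta,y)$.

The set $Z_r(z,v,h)$ or the function $\gamma(\beta,\cdot)$ used at each step is determined by the preceding part of the description. For a rising arc, the header determines its gap of $S_{<r-1}$ and all labels of its block. The starting point of its segment is the head of the preceding hit in that gap, or the left end of the gap if there is no such hit. This hit and the earlier arcs of the block have already been named. By Lemma~\ref{L-failure}(i) and (ii), the factors of all possible next items add up to at most $1$.

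Let $\omega$ be a possible description of $S_1,\ldots,S_m$. Let $c(\omega)$ be the product of its factors, divided by $2$ for each header bit. Then $\sum_\omega c(\omega)\leq1$.

All named items hold, and they lie on distinct arcs. By independence, the description equals $\omega$ with probability at most $p(\omega)$, the product of the numbers $\mu(y)/K$ over its items. Thus the random description satisfies $\E[c/p]\leq1$, and so $\E\log_2(c/p)\leq0$.

Every named item contributes $\log_2K=1024$ to $\log_2(c/p)$. The rising arcs of $S_r$ contribute at least $7H_r$ in addition, and its other arcs subtract at most $21P_r$. Taking the headers into account, we obtain
$$
\E\sum_{r=1}^m\bigl(1024|S_r|+6H_r-23P_r-4n_r-1\bigr)\leq0.
$$
Multiply this by $\tau_m-\tau_{m+1}$ for $m<R$ and by $\tau_R$ for $m=R$, and sum over $m$. With (\ref{I-large}) and (\ref{I-price}), this gives
$$
\E Q\leq\Bigl(\frac{23}{64}+\frac{4}{256}\Bigr)\E X+\tau_0=\frac38\E X+\tau_0.
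$$
\end{proof}

\section{Bounds for Exponential Weights}

Suppose now that $a_{e_k}=m_k\xi_k$, where the $\xi_k$ are independent exponential variables of mean $1$, and the arcs are numbered so that $0\leq m_1\leq\cdots\leq m_N$. We use the deformed addition familiar from Maslov dequantization,
$$
x\oplus_my=m\ln\bigl(\exp(x/m)+\exp(y/m)\bigr),
\qquad x\oplus_0y=x\oplus y.
$$
Starting from the max-plus identity matrix $W_0$, insert the arcs one at a time, each with its own addition:
$$
W_k(u,v)=W_{k-1}(u,v)\oplus_{m_k}\bigl(W_{k-1}(u,e_k^-)\otimes W_{k-1}(e_k^+,v)\bigr).
$$
Put $\eta=W_N(s,t)$, and let $\rho_0>0$ be the longest path weight for the weights $m_k$. For $y\geq0$, let $\psi(y)$ be the root $x\geq1$ of the equation $x-1-\ln x=y$.

The following result is an explicit counterpart for paths of the estimate in \cite{Talagrand}. Its upper bound uses the standard entropy bound on selection bias (see \cite{RZ}).

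\begin{lemma}\label{L-exp}
For exponential weights,
\begin{equation}\label{I-exp}
\max(\rho_0,\eta)\leq\E X\leq\rho_0\,\psi(\eta/\rho_0).
\end{equation}
The ratio of the bounds is at most $\psi(1)<3.15$, and tends to $1$ as $\eta/\rho_0$ tends to $0$ or to $\infty$.
\end{lemma}

\begin{proof}
For a random path $\pi$, let $I_k$ indicate that $e_k\in\pi$. With $\mathsf H$ denoting Shannon entropy in natural units and $m_0=0$, put
$$
J(\pi)=\sum_km_k\mathsf H(I_k\mid I_{k+1},\ldots,I_N)
=\sum_k(m_k-m_{k-1})\mathsf H(I_k,\ldots,I_N).
$$

We show by induction that $W_k(u,v)$ is the maximum of $J$ over random paths from $u$ to $v$ on the first $k$ arcs. By the first expression, $J(\pi)$ equals $m_k\mathsf H(I_k)$ plus the mean of $J$ for the conditional laws given $I_k$. If $I_k=1$, the rest of the path consists of two pieces, which use disjoint sets of arcs. By the second expression, $J$ is subadditive over the pieces, with equality if they are independent. It remains to use the identity
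$$
\max_{0\leq q\leq1}\{mb(q)+(1-q)x+qy\}=x\oplus_my,
$$
where $b(q)=-q\ln q-(1-q)\ln(1-q)$.

Generate a path with $J(\pi)=\eta$ in the order $I_N,\ldots,I_1$. If the conditional probability of $I_k=1$ is $q$, set $I_k=1$ exactly when $\xi_k>\ln(1/q)$. The conditional mean of $\xi_kI_k$ is $q-q\ln q\geq b(q)$. Hence $\E X\geq\eta$. Clearly, $\E X\geq\rho_0$ as well.

Next, let $0\leq\theta<1$. For every fixed set of indices $S$, the variable $\prod_{k\in S}(1-\theta)\exp(\theta\xi_k)$ has mean $1$. For a random set $S$ with probability function $p$, the same variable multiplied by $p(S)$ therefore has mean at most $1$. Jensen's inequality gives
$$
\theta\,\E\sum_{k\in S}\xi_k\leq\mathsf H(S)-\E|S|\ln(1-\theta).
$$
Apply this to the arcs of a longest path with indices at least $k$, multiply by $m_k-m_{k-1}$, and sum. We obtain $\theta\,\E X\leq\eta-\rho_0\ln(1-\theta)$. The choice $\theta=1-\rho_0/\E X$ proves (\ref{I-exp}).

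Finally, $\psi$ is increasing and concave, $\psi(0)=1$, and $\psi(y)/y\to1$ as $y\to\infty$. This gives the statements about the ratio.
\end{proof}

\section{An Error Analysis}

We now combine the bounds for the original, untruncated weights.

\begin{theorem}\label{T-network}
For every network with independent nonnegative weights of finite mean, the number $V=D_1(s,t)+\tau_0$ can be computed in $N^{O(1)}$ operations and satisfies
$$
\frac{V}{4K+2}\leq\E X\leq C_2V,
$$
where $C_2$ is an absolute constant.
\end{theorem}

\begin{proof}
The number of operations is given by Lemma~\ref{L-time}. The lower bound follows from Lemma~\ref{L-lower} and (\ref{I-tau}). For the truncated weights, Lemmas~\ref{L-path} and~\ref{L-code} give
$$
\tfrac38\E X\leq268D_1(s,t)+(C_1+1)\tau_0.
$$
Removing the truncation adds at most $\tau_0$ to $\E X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}]
Take $k=1$ in Lemma~\ref{L-reduce}, and apply Theorem~\ref{T-network} to the networks for the entries $(A_{l_i})_{ii}$. There are at most $n$ networks, each with $O(n^5)$ arcs. A network whose means all vanish contributes zero.

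For exponential entries, take $k=200$ and use Lemma~\ref{L-exp}. The ratio of the bounds is then at most $1.01\cdot3.15<3.2$.
\end{proof}

For comparison, consider the bounds
$$
\rho(\E[A_m])/m\leq\lambda\leq\E\|A_m\|/m,
$$
which \cite{Krivulin} gives for matrices that may have entries $\varepsilon$. For fixed $m$, neither has a bounded relative error under (A).

To see this for the lower bound, take $k$ cycles of length $m+1$ that share exactly one vertex, with exponential weights of mean $1$. A path of length $m$ is determined by its ends, so the lower bound equals $1$. Choosing the best first arc at each visit to the common vertex gives $\lambda\geq(\ln k)/(m+1)$.

For the upper bound, take a single cycle of length $n>m$ with one weight equal to $1$ and the others zero. The upper bound is $1/m$, whereas $\lambda=1/n$.

Finally, we illustrate (\ref{I-exp}) on the test system of \cite{Krivulin}, extended to order $n$: all entries are exponential with mean $1$. For the entry $(A_l)_{ii}$ we have $\rho_0=l$ and $\eta=(l-1)\ln n$. Passing to the limit, we obtain
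\begin{equation}\label{I-test}
\max(1,\ln n)\leq\lambda\leq\psi(\ln n).
\end{equation}
In this case of equal means, the upper bound is the known first moment bound \cite{BK,CC}. Some values are given in Table~\ref{T-test}. For $n=2$, the exact rate is $407/228\approx1.785$ \cite{BCOQ}, and the bounds of \cite{Krivulin} are tighter. The advantage of (\ref{I-exp}) is that its ratio stays below $3.15$ for every network and every choice of means.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{||c|c|c|c|c||}
\hline\hline
$n$ & $2$ & $10$ & $100$ & $1000$ \\
\hline
Upper & 2.68 & 4.89 & 7.64 & 10.23 \\
\hline
Lower & 1.00 & 2.30 & 4.61 & 6.91 \\
\hline\hline
\end{tabular}
\caption{The bounds (\ref{I-test}), rounded to two decimals.}\label{T-test}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, {\em Synchronization and Linearity}. Wiley, Chichester, 1992.

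\bibitem{Krivulin}
N.~K. Krivulin, ``Bounds on the state vector growth rate in stochastic dynamical systems,'' in {\em Proc. 5th St.~Petersburg Workshop on Simulation}, 2005, pp.~391--396. arXiv:1212.6030.

\bibitem{BK}
F.~Baccelli and P.~Konstantopoulos, ``Estimates of cycle times in stochastic Petri nets,'' in {\em Applied Stochastic Analysis}, Springer, 1992, pp.~1--20.

\bibitem{CQR}
F.~Comets, J.~Quastel, and A.~F. Ram\'irez, ``Last passage percolation and traveling fronts,'' arXiv:1203.2368.

\bibitem{CC}
F.~Comets and A.~Cortines, ``Finite-size corrections to the speed of a branching-selection process,'' arXiv:1505.04971.

\bibitem{BGT}
V.~D. Blondel, S.~Gaubert, and J.~N. Tsitsiklis, ``Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard,'' {\em IEEE Trans. Automat. Control} {\bfseries 45} (2000) 1762--1765.

\bibitem{Hagstrom}
J.~N. Hagstrom, ``Computational complexity of PERT problems,'' {\em Networks} {\bfseries 18} (1988) 139--147.

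\bibitem{Fulkerson}
D.~R. Fulkerson, ``Expected critical path lengths in PERT networks,'' {\em Oper. Res.} {\bfseries 10} (1962) 808--817.

\bibitem{Dodin}
B.~Dodin, ``Bounding the project completion time distribution in PERT networks,'' {\em Oper. Res.} {\bfseries 33} (1985) 862--881.

\bibitem{Talagrand}
M.~Talagrand, ``The supremum of some canonical processes,'' {\em Amer. J. Math.} {\bfseries 116} (1994) 283--325.

\bibitem{PP}
J.~Park and H.~T. Pham, ``On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes,'' {\em Ann. of Math.} {\bfseries 199} (2024) 1293--1321.

\bibitem{DLP}
J.~Ding, J.~R. Lee, and Y.~Peres, ``Cover times, blanket times, and majorizing measures,'' {\em Ann. of Math.} {\bfseries 175} (2012) 1409--1471.

\bibitem{FKNP}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' {\em Ann. of Math.} {\bfseries 194} (2021) 475--495.

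\bibitem{MNSZ}
E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347.

\bibitem{SamuelCahn}
E.~Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' {\em Ann. Probab.} {\bfseries 12} (1984) 1213--1216.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Subadditive ergodic theory,'' {\em Ann. Probab.} {\bfseries 1} (1973) 883--899.

\bibitem{RZ}
D.~Russo and J.~Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' {\em IEEE Trans. Inform. Theory} {\bfseries 66} (2020) 302--323.

\end{thebibliography}

\end{document}
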